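\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Computing the matrix exponential from a Fourier integral:\\
the exact rate of the double exponential formula\\ and an asymptotically optimal formula for sectors}
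\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computation of $\rme^A$ from a Fourier sine integral, where the eigenvalues of $A$ lie in the open left half plane.
Tatsuoka, Sogabe, Kemmochi and Zhang applied the double exponential (DE) formula to this integral and bounded the truncation error.
We analyze the total error for the change of variables that they use.
For every fixed $A$, we determine the exact exponential rate $\rho(A)$ of the discretization error.
Keeping the discretization error and the sum of the norms of the omitted terms below $\rme^{-E}$ then takes asymptotically $5E\log E/(2\rho(A))$ abscissas.
Next, we propose a formula for the same integral that has an explicit total error bound in every subordinate norm and reduces this asymptotic count by a factor greater than five.
Finally, we consider all matrices whose numerical range lies in a given sector with half-angle $\pi/2-\psi$ about the negative real axis and with negative vertex.
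For this class, the least number of abscissas of a real quadrature rule is $E\log E/(2\pi\psi)+\calO(E)$, and the proposed formula attains it.
We prove a corresponding result for sums of resolvents with arbitrary complex shifts under a bound on the weights.
\end{abstract}

\section{Introduction}
The matrix exponential $\rme^A=\sum_{j\ge0}A^j/j!$ of $A\in\bbC^{n\times n}$ is the solution operator of a linear differential equation and the basic ingredient of exponential integrators \cite{HO}.
Quadrature-based methods approximate it by a linear combination of resolvents, which can be evaluated in parallel.
Their cost is measured by the number of resolvents.

When all eigenvalues of $A$ have negative real parts, we have
\begin{equation}\label{eq:int}
 \rme^A=\int_0^\infty G(x,A)\sin x\dd x,\qquad G(x,A):=\frac2\pi\,x\,(x^2I+A^2)^{-1}.
\end{equation}
Tatsuoka, Sogabe, Kemmochi and Zhang \cite{TSKZ} evaluate \eqref{eq:int} with the double exponential (DE) formula of Ooura and Mori \cite{OM}.
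Their main result \cite[Prop.~3.1]{TSKZ} bounds the error made by truncating the infinite trapezoidal sum.
It does not bound the distance from $\rme^A$.
For the discretization error at mesh size $h$, they use the form $\gamma\rme^{-\rho/h}$ and fit $\gamma$ and $\rho$ to trial computations.
They name a better change of variables as a topic for future work.

Several related analyses are available.
Ooura and Mori \cite{OM} designed their transformation to keep the singularities of the transformed integrand away from the real axis.
Error estimates for Fourier integrals based on poles and saddle points were developed by McLean \cite{McL} for a single exponential transformation and by Denich and Novati \cite{DN} for DE transformations.
We know of no proof of the exact rate for \eqref{eq:int}.
Suzuki and Tanaka \cite{ST} point out the difficulty of rigorous error estimates for such integrals.
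They obtain bounds for a different representation, whose contour depends on the largest imaginary part of the eigenvalues.

For matrices associated with a sector, contours that expand with the number $m$ of resolvents give errors $\calO(\rme^{-cm})$ \cite{LPS,WT}.
The best geometric rate of rational approximation on a sector was found by Gonchar and Rakhmanov \cite{GR}; see Xue and Zhang \cite{XZ} for the distribution of the poles.
Expanding contours have large weights, which amplify the errors of the linear solves; see also \cite{DP} on the role of the weights.
The parameter choices of \cite{LP,LPS} that avoid this amplification give $\calO(\rme^{-cm/\log m})$.

The aim of this study is to find out how fast the DE formula converges, and how fast any formula for \eqref{eq:int} can converge.
Throughout, $\eps$ is the tolerance and $E:=\log(1/\eps)$. Our results are as follows.
\begin{itemize}
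\item For every fixed $A$ with eigenvalues in the open left half plane, we give the exact rate $\rho(A)$ of the DE formula of \cite{OM} in closed form (Theorem~\ref{thm:rate}).
When the discretization and truncation errors are controlled separately, as in \cite{TSKZ}, the number of abscissas is asymptotic to $5E\log E/(2\rho(A))$ (Theorem~\ref{thm:count}).
\item We propose another formula for \eqref{eq:int} and bound its total error explicitly (Theorem~\ref{thm:new}).
The bound depends on $A$ only through a sector and a resolvent constant.
For each such $A$, the formula lowers the above asymptotic count by a factor greater than five.
\item For the matrices with numerical range in a given sector, this formula is optimal up to $\calO(E)$ abscissas among all rules for \eqref{eq:int} with real abscissas and weights (Theorem~\ref{thm:opt}).
Theorem~\ref{thm:trade} treats arbitrary complex shifts with a bound on the weights.
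It shows that the loss of the factor $\log m$ is unavoidable when the weights are of moderate size, and it gives the best leading constant.
\end{itemize}

Section~\ref{sec:pre} fixes the notation for the DE formula, and Section~\ref{sec:de} analyzes its error.
The new formula is given in Section~\ref{sec:new} and the lower bounds in Section~\ref{sec:low}.
Section~\ref{sec:con} contains concluding remarks.

\section{The trapezoidal rule for Fourier integrals}\label{sec:pre}
We write $\|\cdot\|$ for any subordinate norm, and we drop the argument $A$ when no confusion arises.
For $h>0$, put $M=\pi/h$. The change of variables of \cite{OM} is $x_h(t)=M\phi(t)$, where
\begin{equation}\label{eq:om}
\begin{gathered}
 \phi(t)=\frac{t}{1-\rme^{-w(t)}},\qquad w(t)=2t+\alpha(1-\rme^{-t})+\frac{\rme^t-1}{4},\\
 \alpha=\frac14\Bigl(1+\frac{M\log(1+M)}{4\pi}\Bigr)^{-1/2}.
\end{gathered}
\end{equation}
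With $F_h(t,A)=x_h'(t)\sin(x_h(t))\,G(x_h(t),A)$, the DE formula is $h\sum_{k=l}^rF_h(kh,A)$.
Its discretization error is
\[
 D_h(A):=h\sum_{k\in\bbZ}F_h(kh,A)-\rme^A .
\]

We use the classical contour representation of the error of the trapezoidal rule (see, e.g., \cite{TW}) in the following form.

\begin{lemma}\label{lem:res}
Let $\Gamma$ be a simple piecewise smooth path from $t_-\in\bbR$ to $t_+>t_-$ that lies in the open upper half plane except for its ends.
Let $\Omega$ be the closed region between $\Gamma$ and its mirror image $\bar\Gamma$.
Suppose that $\Phi$ is holomorphic near $\Omega$, real with $\Phi'>0$ on $[t_-,t_+]$, and nonreal elsewhere in $\Omega$, and that $\cos\Phi(t_\pm)=0$.
Let $f$ be meromorphic near $\Omega$ with no poles on $[t_-,t_+]\cup\Gamma\cup\bar\Gamma$.
Put $K_\pm=(\rme^{\mp2\rmi\Phi}-1)^{-1}$. Then
\begin{align*}
 \sum_{\Phi(t)\in\pi\bbZ}\frac{\pi f(t)}{\Phi'(t)}-\int_{t_-}^{t_+}f\dd t
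 &=\int_\Gamma fK_+\dd t+\int_{\bar\Gamma}fK_-\dd t\\
 &\quad+2\pi\rmi\sum_{\Im t>0}\Res(fK_+)-2\pi\rmi\sum_{\Im t<0}\Res(fK_-),
\end{align*}
where all sums are over points of $\Omega$.
\end{lemma}
\begin{proof}
Apply the residue theorem on $\Omega$ to $f\cot(\Phi)/(2\rmi)$, and use $\cot(\Phi)/(2\rmi)=-\frac12-K_+=\frac12+K_-$.
Then move the two integrals of $f/2$ to the real axis. This cancels the residues of $f/2$.
\end{proof}

\section{Error of the DE formula for \texorpdfstring{$\rme^A$}{the matrix exponential}}\label{sec:de}
In this section, $A$ is fixed and its eigenvalues lie in the open left half plane.
The letters $c$ and $C$ denote positive constants independent of $h$.

\subsection{Discretization error}
Let $c_*=\pi\rme^{-1/4}/8$. For $\Re\lambda<0$, let $\psi(\lambda)=\pi/2-|\arg(-\lambda)|$ be the angle between $\lambda$ and the imaginary axis.
Consider the equations
\begin{equation}\label{eq:d}
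 2\xi-\rme^{-\xi}\cos\eta=\log(|\lambda|/c_*),\qquad 2\eta+\rme^{-\xi}\sin\eta=\psi(\lambda).
\end{equation}
For $|\eta|\le\pi/2$, the first equation has a unique solution $\xi(\eta)$, which is even in $\eta$ and decreases with $|\eta|$.
Hence $2\eta+\rme^{-\xi(\eta)}\sin\eta$ is odd and strictly increasing, and \eqref{eq:d} has exactly one solution with $|\eta|\le\pi/2$.
We denote its $\eta$ by $d(\lambda)$. It satisfies $0<d(\lambda)<\psi(\lambda)/2$.
In terms of the principal branch $W_0$ of the Lambert function,
\[
 d(\lambda)=\arg W_0\Bigl(\tfrac12\sqrt{c_*/|\lambda|}\;\rme^{\rmi\psi(\lambda)/2}\Bigr).
\]
Taking minima over the eigenvalues of $A$, we define
\begin{equation}\label{eq:rho}
 \psi(A):=\min_\lambda\psi(\lambda),\qquad \rho(A):=2\pi\min_\lambda d(\lambda),\qquad\text{so that}\quad 0<\rho(A)<\pi\psi(A).
\end{equation}

\begin{theorem}\label{thm:rate}
Suppose that the eigenvalues of $A$ lie in the open left half plane. For the change of variables \eqref{eq:om},
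\[
 \limsup_{h\to0}\,h\log\|D_h(A)\|=-\rho(A).
\]
Moreover, for each fixed $\gamma>1$, we have $\sup_{h_0\le h\le\gamma h_0}h\log\|D_h(A)\|\to-\rho(A)$ as $h_0\to0$.
\end{theorem}

\begin{proof}
Put $d=\rho(A)/(2\pi)$ and write $t=a+\rmi b$.
We locate the poles of $F_h$, show that the error is a sum of residues plus a smaller remainder, and then estimate the residues.
We will use the bound
\begin{equation}\label{eq:xG}
 \|xG(x)\|\le C\min\{1,|x|^2\},
\end{equation}
which holds as long as $x$ keeps a fixed positive distance from the points $\pm\rmi\lambda$, where $\lambda$ runs over the eigenvalues.

\emph{Step 1: the poles.}
Put $B=\log(1/\alpha)$ and $t=\zeta-B$, with $\zeta=\xi+\rmi b$.
We have $M\alpha^2B\to\pi/8$ as $h\to0$, and
\[
 x_h(t)=\frac{-Mt\,\rme^{w}}{1-\rme^{w}},\qquad
 \rme^w=\alpha^2\exp\Bigl(2\zeta-\rme^{-\zeta}+\alpha+\frac{\rme^t-1}{4}\Bigr).
\]
Therefore, locally uniformly in $\zeta\in\bbC$,
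\begin{equation}\label{eq:lim}
 x_h(\zeta-B)\to c_*\exp(2\zeta-\rme^{-\zeta}).
\end{equation}
Call $\zeta$ a \emph{limit pole} if $|\Im\zeta|\le\pi/2$ and the right-hand side equals $\pm\rmi\lambda$ for some eigenvalue $\lambda$.
The arguments of $\pm\rmi\lambda$ form a coset of $\pi\bbZ$ whose least absolute value is $\psi(\lambda)$.
By the discussion of \eqref{eq:d}, there are finitely many limit poles, and the least value of $|\Im\zeta|$ among them is $d$.
Fix $d'\in(d,\pi/4)$ such that no limit pole has $d<|\Im\zeta|\le d'$.

For $a\le-1$ and $|b|\le\pi/2$, we have $|\rme^w|\le\rme^{2a+1/4}<1/2$.
Thus we can fix $T\ge1$, independent of $h$, such that
\begin{equation}\label{eq:T}
 |\phi(t)|\le d'-d\qquad(a\le-T,\ |b|\le\pi/2).
\end{equation}
In this half strip, with constants independent of small $h$,
\begin{equation}\label{eq:left}
 |x_h(t)|\asymp\frac{|t|}{B}\exp(2\xi-\rme^{-\xi}\cos b),\qquad
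 \Bigl|\frac{x_h'}{x_h}\Bigr|=\Bigl|\frac1t+\frac{w'}{1-\rme^w}\Bigr|\le C(1+\rme^{-\xi}).
\end{equation}
If $\xi\le0$, this gives $|x_h|\le C(1+|\xi|)\rme^{2\xi}$.
If $\xi\ge0$, then $B=|a|+\xi\le|a|(1+\xi)$, and so $|x_h|\ge c\,\rme^{2\xi}/(1+\xi)$.
Hence there is a constant $\xi_0$ such that \eqref{eq:xG} applies to $x=x_h(t)$ throughout the part $|\xi|\ge\xi_0$ of the half strip.
In the part $|\xi|\le\xi_0$, by \eqref{eq:lim}, it applies for small $h$ outside any fixed neighborhoods of the limit poles.

To the right of the half strip we use the region
\begin{equation}\label{eq:D}
 \calD=\Bigl\{-T\le a\le\frac54,\ |b|\le\frac\pi2\Bigr\}\cup\Bigl\{a\ge\frac54,\ |b|\le\frac\pi2+\frac12\rme^{5/4-a}\Bigr\}.
\end{equation}
By Lemma~\ref{lem:app}(i) in the appendix, for small $h$ the function $x_h$ is holomorphic on $\calD$ and $|x_h|\ge cM$.
So $F_h$ has no poles there, and the same lemma gives
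\begin{equation}\label{eq:right}
 \|x_h'(t)G(x_h(t))\|\le C/(1+|t|)\qquad(t\in\calD).
\end{equation}

\emph{Step 2: the remainder.}
Choose $a_*\in(\bbZ+\frac12)h$ with $\rme^{2M}\le a_*\le2\rme^{2M}$.
Let $\Gamma$ follow the line $b=d'$ from $-\infty$ to $a=-T$, rise vertically to $-T+\rmi\pi/2$, follow the upper boundary of $\calD$ up to $a=a_*$, and descend vertically to $a_*$.
We apply Lemma~\ref{lem:res} with $\Phi(t)=Mt$ and $f=F_h$.
The infinite left end is obtained as a limit, because
$\|x_h'G(x_h)\|\le C(1+|\xi|)^2\rme^{3\xi}$ for $\xi\le-\xi_0$.

This last estimate and \eqref{eq:xG}, \eqref{eq:left} and \eqref{eq:right} give $\int_\Gamma\|x_h'G(x_h)\|\,|\mathrm{d}t|=\calO(M)$.
On $\Gamma$ without its final segment, \eqref{eq:T} and Lemma~\ref{lem:app}(iii) give $2b-|\Im\phi|\ge d+d'$ for small $h$, since $d+d'<\pi/2$.
Consequently
\[
 |K_+\sin x_h|\le2\rme^{-M(2b-|\Im\phi|)}\le2\rme^{-(d+d')M}
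\]
there. On the final segment, $|K_+|\le\rme^{-2Mb}$, and $|\sin x_h|\le C\rme^{Mb}$ by Lemma~\ref{lem:app}(ii).
That segment therefore contributes $\calO(1/a_*)$. The same bounds hold on $\bar\Gamma$.

The integral of $F_h$ over $[a_*,\infty)$ equals $\int_{x_h(a_*)}^\infty G(x)\sin x\dd x$, which is $\calO(1/a_*)$ by integration by parts.
For $kh>a_*$, Lemma~\ref{lem:app}(ii) gives $|\sin x_h(kh)|\le CM\rme^{-kh}$, so the corresponding terms also sum to $\calO(1/a_*)$.
We conclude that
\begin{equation}\label{eq:main}
 D_h(A)=2\pi\rmi\sum_{\Im t>0}\Res(F_hK_+)-2\pi\rmi\sum_{\Im t<0}\Res(F_hK_-)+\calO\bigl(M\rme^{-(d+d')M}\bigr).
\end{equation}
In the variable $\zeta$, the poles in these sums tend to the limit poles with $|\Im\zeta|=d$.

\emph{Step 3: the residues.}
Express the residues as integrals over circles of a small fixed radius $\delta$ about these limit poles.
By \eqref{eq:lim}, $F_h$ is uniformly bounded on the circles.
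Thus the residue sums are $\calO(\rme^{-2M(d-\delta)})$.
Since $\delta$ is arbitrary and $2Md=\rho(A)/h$, the upper limit in the theorem is at most $-\rho(A)$.

For the opposite inequality, take an eigenvalue $\lambda$ with $d(\lambda)=d$.
The number $D_h(\lambda)$ is an eigenvalue of $D_h(A)$, so $\|D_h(A)\|\ge|D_h(\lambda)|$.
Apply \eqref{eq:main} to the scalar $\lambda$.
The derivative of the limit in \eqref{eq:lim} does not vanish for $|\Im\zeta|\le\pi/2$.
By Rouch\'e's theorem, each limit pole with $|\Im\zeta|=d$ gives exactly one pole $t_h$ of $F_h(\cdot,\lambda)$.
This pole is simple, depends continuously on $h$, and satisfies $|\Im t_h|\to d$ and $\Re t_h=-B+\calO(1)$.
The residue of $F_h(\cdot,\lambda)$ at $t_h$ is $\sin(x_h(t_h))/\pi=\pm\rmi\sinh(\lambda)/\pi\ne0$.

If $\lambda$ is not real, there is one such pole, and
\[
 |D_h(\lambda)|=(2+o(1))\,|\sinh\lambda|\,\rme^{-2M|\Im t_h|}.
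\]
If $\lambda$ is real, there is a conjugate pair, and
\[
 |D_h(\lambda)|=4|\sinh\lambda|\,\rme^{-2M|\Im t_h|}\bigl(|\cos(2M\Re t_h)|+o(1)\bigr).
\]
The phase $2M\Re t_h$ is continuous and asymptotic to $-M\log M$.
Hence, for small $h_0$, it passes through a multiple of $\pi$ as $h$ runs over $[h_0,\gamma h_0]$.
In both cases, the two assertions follow.
\end{proof}

Thus a bound $\|D_h(A)\|\le C\rme^{-\rho/h}$ for small $h$ holds for every $\rho<\rho(A)$ and for no $\rho>\rho(A)$.
The matrix need not be diagonalizable.

\subsection{Total error and the number of abscissas}
The algorithms in \cite{TSKZ} treat the two errors separately and estimate the omitted terms by the triangle inequality.
We count the abscissas under an ideal version of this strategy, in which all estimates are replaced by exact values.
Let $h_\eps$ be the supremum of all $h\le1$ such that $\|D_{h'}(A)\|\le\eps$ for $0<h'\le h$.
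Let $N_{\mathrm{DE}}(\eps)$ be the least value of $r-l+1$ for which
\[
 \sum_{k\notin[l,r]}h\|F_h(kh,A)\|\le\eps\qquad\text{at } h=h_\eps .
\]
Since $D_h(A)$ is continuous in $h$, the resulting formula has total error at most $2\eps$.

\begin{theorem}\label{thm:count}
Under the assumptions of Theorem~\ref{thm:rate}, as $\eps\to0$,
\[
 h_\eps\sim\frac{\rho(A)}{E},\qquad N_{\mathrm{DE}}(\eps)\sim\frac{5}{2\rho(A)}\,E\log E .
\]
In particular, with these parameters and $N=r-l+1$,
\[
 \Bigl\|\rme^A-h\sum_{k=l}^rF_h(kh,A)\Bigr\|\le\exp\Bigl(-\Bigl(\frac{2\rho(A)}5-o(1)\Bigr)\frac N{\log N}\Bigr).
\]
\end{theorem}
\begin{proof}
The first assertion of Theorem~\ref{thm:rate} gives $h_\eps\ge(1-o(1))\rho(A)/E$.
The second, with $h_0=\gamma\rho(A)/E$, gives $h_\eps\le\gamma^2\rho(A)/E$ for each $\gamma>1$ and small $\eps$.
Hence $h_\eps\sim\rho(A)/E$, and $M\asymp E$. Fix $0<\delta<1/2$.

We first consider the right end. At a mesh point $t\ge5/4$,
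\[
 |\sin x_h(t)|=\bigl|\sin\bigl(Mt/(\rme^{w}-1)\bigr)\bigr|,\qquad w\asymp\rme^t .
\]
By \eqref{eq:right}, the norms of the terms with $t\ge(1+\delta)\log M$ sum to $\calO(\exp(-cM^{1+\delta}))=o(\eps)$.
At a mesh point $t=(1-\delta)\log M+\calO(h)$, we have $w\asymp M^{1-\delta}$ and $\|x_h'G(x_h)\|\asymp1/t$.
That single term has norm $\rme^{-o(M)}>\eps$ and cannot be omitted.

Next we consider the left end, where $\rme^{-\xi}=\alpha\rme^{-t}$ and $\alpha=M^{-1/2+o(1)}$.
If $t\le-\frac32(1+\delta)\log M$, then $\rme^{-\xi}\ge M^{1+\delta}$.
By \eqref{eq:xG} and \eqref{eq:left}, the norms of these terms sum to $o(\eps)$.
At a mesh point $t=-\frac32(1-\delta)\log M+\calO(h)$, we have $\rme^{-\xi}=M^{1-3\delta/2+o(1)}$.
Then \eqref{eq:left} gives $x_h\to0$, $x_h=\rme^{-o(M)}$ and $x_h'/x_h\ge1$.
Thus $h\|F_h(t)\|\ge chx_h^3>\eps$, and this term cannot be omitted either.

Since $\delta$ is arbitrary, $hN_{\mathrm{DE}}(\eps)\sim(1+\frac32)\log M$. This proves the theorem.
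\end{proof}

\section{Computing \texorpdfstring{$\rme^A$}{the matrix exponential} with fewer abscissas}\label{sec:new}
The preceding proofs show where the DE formula loses efficiency.
It clusters abscissas at $x=0$, although the integrand of \eqref{eq:int} is even and analytic there.
It also spends a fixed fraction of them on approaching the zeros of the sine, and its poles lie at height less than $\psi(A)/2$.

We therefore use an odd change of variables, which behaves like $\sinh$ near the origin and is almost linear for large $x$.
We cut off the oscillatory tail with an error function window.
The window is a symmetric form of Ooura's continuous Euler transformation \cite{Oo}, whose error was also studied by Tanaka \cite{Ta}.
The use of $\sinh$ for nearby poles is standard \cite{JE}.

\subsection{Total error}
For $0<\psi\le\pi/2$, define the closed sector
\[
 S_\psi=\{-s\rme^{\rmi\theta}\colon s\ge0,\ |\theta|\le\pi/2-\psi\}.
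\]
Given $0<\psi<\pi/2$, $\sigma>0$ and $L\ge\max\{2,\sigma\}$, put $X=2L/\sin\psi$ and
\[
 \Phi(x)=x+\frac{L}{2\psi}\arsinh\frac{x\sin\psi}{\sigma},\qquad
 \omega(x)=\frac12\Bigl(\erf\frac{X+x}{2\sqrt L}+\erf\frac{X-x}{2\sqrt L}\Bigr).
\]
The proposed formula is
\begin{equation}\label{eq:Q}
 Q(A)=\sum_{k=1}^N\frac{\pi\,\omega(x_k)\sin x_k}{\Phi'(x_k)}\,G(x_k,A),\qquad
 \Phi(x_k)=k\pi,\qquad N=\Bigl\lceil\frac{\Phi(X+2L)}\pi\Bigr\rceil .
\end{equation}
It has the same cost per abscissa as the DE formula. By the identity
\begin{equation}\label{eq:pf}
 \pi G(x,A)=\rmi(\rmi xI-A)^{-1}-\rmi(-\rmi xI-A)^{-1},
\end{equation}
it can also be written as a sum of $2N$ resolvents.

\begin{theorem}\label{thm:new}
Let $0<\psi<\pi/2$, $\sigma>0$ and $L\ge\max\{2,\sigma\}$.
Suppose that the eigenvalues of $A$ lie in the interior $\Sigma$ of $-\sigma+S_\psi$, and put $C_A=\sup_{z\notin\Sigma}|z|\,\|(zI-A)^{-1}\|$.
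Then
\begin{gather}
 \|\rme^A-Q(A)\|\le5\,C_A\arsinh\Bigl(\frac{X}{\sigma}\Bigr)\,\rme^{-L},\label{eq:err}\\
 N\le\frac{L}{2\pi\psi}\arsinh\frac{4L}\sigma+\frac{X+2L}\pi+1.\label{eq:N}
\end{gather}
The norms of the $2N$ terms of $Q(A)$ given by \eqref{eq:pf} sum to at most $C_A(5+\log(1+X))$.
\end{theorem}

\begin{proof}
The bound \eqref{eq:N} follows from $(X+2L)\sin\psi\le4L$.
Put $\Lambda=\arsinh(X/\sigma)>1$.
Let $J=\int_0^\infty\omega G\sin x\dd x$, and let $Q_\infty$ be the sum \eqref{eq:Q} extended over all $k\ge1$.
We prove \eqref{eq:err} by estimating $\rme^A-J$, $J-Q_\infty$ and $Q_\infty-Q$.

Write $x=u+\rmi v$. In the region $|v|\le\sigma+|u|\tan\psi$, neither of $\pm\rmi x$ lies in $\Sigma$.
By \eqref{eq:pf}, $G$ is holomorphic there and $\|G(x)\|\le2C_A/(\pi|x|)$.

The window can be written as $\omega(x)=(4\pi L)^{-1/2}\int_{-X}^X\rme^{-(x-y)^2/4L}\dd y$, and $1-\omega(x)$ is the same integral over $|y|>X$. Hence
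\begin{equation}\label{eq:win}
 |\omega(x)|\le\rme^{v^2/4L}\omega(u),\qquad
 |1-\omega(x)|\le\rme^{(v^2-(X-|u|)^2)/4L}\quad\text{if }|u|\le X .
\end{equation}
On $[0,\infty)$, the function $\omega$ is decreasing, takes values in $[0,1]$, and has integral $X$.
It also satisfies $\omega(X+y)\le\frac12\rme^{-y^2/4L}\le\frac12\rme^{L-y}$ for $y\ge0$.

Let $\Gamma$ be the graph $v=\min\{\sigma+|u|\tan\psi,\,2L\}$.
Denote its slanted part by $\Gamma_1$ and its horizontal part by $\Gamma_2$.
Let $\Gamma_3$ consist of the two rays that continue $\Gamma_1$ above $v=2L$. Then
\begin{equation}\label{eq:len}
 \int_{\Gamma_1}\frac{|\mathrm{d}x|}{|x|}\le2\Lambda,\qquad
 \int_{\Gamma_2}\frac{\omega(u)\dd u}{|x|}\le2\Lambda,\qquad
 \int_{\Gamma_3}\frac{\rme^{-v}|\mathrm{d}x|}{|x|}\le\frac{2\rme^{-2L}}L\le\rme^{-L}.
\end{equation}
For the first bound, use $|x|^2\ge\sigma^2+s^2$, where $s=|x-\rmi\sigma|\le X$.
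For the second, use $|x|^2\ge\sigma^2+u^2$ and replace $\omega$ by the indicator function of $[-X,X]$, which can only increase the integral over $\bbR$.
For the third, use $|x|\ge L/\sin\psi$ and $|\mathrm{d}x|=\mathrm{d}v/\sin\psi$.

We first estimate $\rme^A-J$. Since $G$ is odd and $\omega$ is even, Cauchy's theorem and Jordan's lemma give
\[
 \rme^A=\frac1{2\rmi}\int_{\Gamma_1\cup\Gamma_3}G\,\rme^{\rmi x}\dd x,\qquad
 J=\frac1{2\rmi}\int_{\Gamma_1\cup\Gamma_2}\omega G\,\rme^{\rmi x}\dd x .
\]
On $\Gamma_1$, write $v=2Ly$ with $0<y\le1$. Then $|u|\le Xy$, so $X-|u|\ge2L(1-y)$, and \eqref{eq:win} yields
\[
 |(1-\omega)\rme^{\rmi x}|\le\exp\bigl(Ly^2-L(1-y)^2-2Ly\bigr)=\rme^{-L}.
\]
On $\Gamma_2$, we have $|\omega\rme^{\rmi x}|\le\omega(u)\rme^{-L}$. By \eqref{eq:len},
\begin{equation}\label{eq:e1}
 \|\rme^A-J\|\le\frac{C_A}\pi(4\Lambda+1)\rme^{-L}.
\end{equation}

Next, we estimate $J-Q_\infty$.
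The branch cuts of $\Phi$ are $\{\rmi v\colon|v|\ge\sigma/\sin\psi\}$, which lie outside the region between $\Gamma$ and $\bar\Gamma$.
For $v>0$ in this region, write $x=(\sigma/\sin\psi)\sinh(\xi+\rmi\eta)$ with $0<\eta<\pi/2$.
Then $\Im\Phi=v+L\eta/(2\psi)>0$. From $\cosh\xi\le1+|\sinh\xi|$ we obtain
\[
 v\le\sigma\frac{\sin\eta}{\sin\psi}+|u|\tan\eta .
\]
Hence $\eta\ge\psi$ on $\Gamma_1$.
It follows that $|\rme^{2\rmi\Phi}|\le\rme^{-L-2v}$ on $\Gamma_1$, while $|\rme^{2\rmi\Phi}|\le\rme^{-4L}$ on $\Gamma_2$.
By \eqref{eq:win}, $|\omega(x)\sin x\,\rme^{2\rmi\Phi}|$ is at most $\rme^{-L}$ on $\Gamma_1$ and at most $\omega(u)\rme^{-L}$ on $\Gamma_2$.

Apply Lemma~\ref{lem:res} to the even function $f=\omega G\sin x$, which vanishes at $0$.
Close the contour with vertical segments at distant points $\pm u$ where $\cos\Phi(u)=0$.
On these segments, $\Phi(\pm u+\rmi v)=\pm\Phi(u)+\rmi v+o(1)$, so $K_\pm$ is bounded and the contributions tend to zero.
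The estimates on $\bar\Gamma$ are the same as on $\Gamma$. Therefore
\begin{equation}\label{eq:e2}
 \|J-Q_\infty\|\le\frac{2C_A}\pi\cdot\frac{4\Lambda\rme^{-L}}{1-\rme^{-L}}\le\frac{C_A}\pi\,9.3\,\Lambda\rme^{-L}.
\end{equation}

To estimate $Q_\infty-Q$, put $H(x)=\omega(x)/(x\Phi'(x))$.
This function decreases on $(0,\infty)$, because $x\Phi'(x)$ increases.
Comparison with an integral in the variable $\Phi(x)$ gives
\begin{equation}\label{eq:H}
 \sum_{k>j}H(x_k)\le\frac1\pi\int_{x_j}^\infty\frac{\omega(x)}x\dd x\qquad(j\ge1).
\end{equation}
Since $x_N\ge X+2L\ge8$, we get $\|Q_\infty-Q\|\le2C_A\sum_{k>N}H(x_k)\le C_A\rme^{-L}/(8\pi)$.
Adding \eqref{eq:e1} and \eqref{eq:e2} proves \eqref{eq:err}, because $13.3\Lambda+9/8<5\pi\Lambda$.

Finally, the norms of the $2N$ terms sum to at most $2C_A\sum_{k\ge1}H(x_k)|\sin x_k|$.
Since $\Phi'\ge1$ decreases on $[0,\infty)$, we have $\pi/\Phi'(x_k)\le x_{k+1}-x_k\le\pi$.
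Let $j$ be the first index with $x_j\ge1$.
The part $k\le j$ of the series is at most $\sum_{k=1}^j1/\Phi'(x_k)\le x_{j+1}/\pi\le2+1/\pi$.
By \eqref{eq:H}, the part $k>j$ is at most $\pi^{-1}\int_1^{1+X}\mathrm{d}x/x$.
These two bounds give the last assertion.
\end{proof}

The constant $C_A$ can be bounded through the numerical range $\calW(A)$, independently of $n$ and $\|A\|$.

\begin{lemma}\label{lem:nr}
Let $0<\psi\le\pi/2$, $2\le E\le L\le2E$ and $0<\sigma\le L$. Suppose that $\calW(A)\subset-2\sigma+S_\psi$.
Then Theorem~\ref{thm:new} applies in the $2$-norm with $\psi'=(1-1/E)\psi$ in place of $\psi$, and
\[
 C_A\le\frac{\pi E}\psi,\qquad X\le\frac{4\pi E}\psi,\qquad
 N\le\frac{L+4}{2\pi\psi}\arsinh\frac{4L}\sigma+\frac{7E}\psi .
\]
\end{lemma}
\begin{proof}
Let $z\notin\Sigma$ and $y\in\calW(A)$. Then $y+\sigma\in S_\psi$ and $|y+\sigma|\ge\sigma$.
Either $z+\sigma=0$, or the angle between $z+\sigma$ and $y+\sigma$ is at least $\psi/E$. Hence
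\[
 |z-y|\ge\max\{|z+\sigma|,\sigma\}\sin(\psi/E)\ge|z|\psi/(\pi E).
\]
The bound on $C_A$ follows from $\|(zI-A)^{-1}\|_2\le1/\operatorname{dist}(z,\calW(A))$.
The other two follow from $\sin\psi'\ge\psi/\pi$, $L/\psi'\le(L+4)/\psi$ and \eqref{eq:N}.
\end{proof}

\subsection{Algorithm}
Theorem~\ref{thm:new} allows all parameters to be fixed before any linear system is solved, as in Algorithm~\ref{alg}.
Since $\Phi$ is increasing and concave on $[0,\infty)$, Newton's method for $x_k$, started at $x_{k-1}$, converges monotonically.
A general matrix can first be shifted, as in \cite{TSKZ}, with the tolerance scaled accordingly.

\begin{algorithm}[ht]
\caption{Computing $\rme^A$ to a prescribed tolerance}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input} $A$, $\sigma$ and $\psi$ as in Theorem~\ref{thm:new}, a bound $C\ge C_A$, tolerance $\eps>0$
\State Choose $L\ge\max\{2,\sigma\}$ with $5C\arsinh\bigl(2L/(\sigma\sin\psi)\bigr)\rme^{-L}\le\eps$
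\State $X=2L/\sin\psi$, \quad $N=\lceil\Phi(X+2L)/\pi\rceil$
\State Solve the scalar equations $\Phi(x_k)=k\pi$ \ $(k=1,\dots,N)$
\State Evaluate $Q(A)$ by \eqref{eq:Q}
\Statex \textbf{Output} $Q(A)$, which satisfies $\|\rme^A-Q(A)\|\le\eps$ in exact arithmetic
\end{algorithmic}
\end{algorithm}

We now compare the two formulas for a fixed $A$ with eigenvalues in the open left half plane.
Every $\psi\in(0,\psi(A))$ is admissible if $\sigma$ is small enough, and $L=E+\log E$ is admissible for small $\eps$.
Then $N\sim E\log E/(2\pi\psi)$, and Theorem~\ref{thm:count} gives
\[
 \lim_{\eps\to0}\frac{N_{\mathrm{DE}}(\eps)}{N}=\frac{5\pi\psi}{\rho(A)} .
\]
By \eqref{eq:rho}, this limit is greater than $5$ when $\psi$ is close enough to $\psi(A)$.

For example, let $A$ be Hermitian with largest eigenvalue $-2.5$, the shift used in \cite[Sect.~4.4]{TSKZ}.
On the negative axis, $d(\lambda)$ increases with $|\lambda|$, and \eqref{eq:d} gives $d(-2.5)\approx0.687$.
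Thus $\rho(A)\approx4.32$, and the limit approaches about $5.7$ as $\psi\to\pi/2$.

\section{Lower bounds on the number of abscissas}\label{sec:low}
Both lower bounds rest on the following lemma.
Its proof uses the classical length--area method of Ahlfors and Beurling; see, e.g., \cite{Ha}.

\begin{lemma}\label{lem:la}
Let $0<\psi\le\pi/2$, $E\ge2$, $\xi\ge1$ and $Y=E/(\rme\psi)$.
Let $R$ be a rational function of degree at most $m$, and put $f(z)=\rme^z-R(z)$.
Suppose that, for every $s\in(\xi,Y)$, the upper and the lower half of the circle $|z|=s$ each contain an arc of length at most $\psi s+\pi\xi/2$, with $|f|\le\eps$ at one end and $|f|\ge|\sin s|$ at the other.
Then
\[
 m\ge\frac{E}{\pi\psi}\Bigl(\log\frac E\xi-11\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $E>\rme^{11}\xi$, so that $Y>\xi$.
Let $P_\nu$ be the Taylor polynomial of $\rme^z$ of degree $\nu=\lfloor\rme Y+E\rfloor$.
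For $|z|\le Y$,
\[
 |\rme^z-P_\nu(z)|\le\rme^{-\nu-1}\sum_{j>\nu}\frac{(\rme Y)^j}{j!}\le\eps .
\]
The rational function $g=P_\nu-R$ has degree at most $m+\nu$.
Put $V=\min\{0,\log(|g|+\eps)\}$, which is locally Lipschitz on $\bbC$.
Unless $g$ is constant, it takes each value at most $m+\nu$ times. In either case,
\begin{equation}\label{eq:area}
 \iint_{\bbC}|\nabla V|^2=\iint_{|g|<1-\eps}\frac{|g'|^2}{(|g|+\eps)^2}
 \le2\pi(m+\nu)\int_0^{1-\eps}\frac{y\dd y}{(y+\eps)^2}\le2\pi(m+\nu)E .
\end{equation}

Put $q(s)=\log(3/|\sin s|)$, $\mu(s)=(\psi s+\pi\xi/2)^{-1}$ and $U=\int_\xi^Y\mu\dd s$.
On each of the two arcs, $V\le\log(3\eps)$ at one end and $V\ge\log|\sin s|$ at the other.
By the Cauchy--Schwarz inequality, the integral of $|\nabla V|^2$ along the arc is at least
\[
 \mu(s)\max\{E-q(s),0\}^2\ge\mu(s)\bigl(E^2-2Eq(s)\bigr).
\]
The function $q$ has mean $\log6<2$ on every interval of length $\pi$.
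Since $\mu$ decreases and $\pi\mu(\xi)\le2$, splitting $(\xi,Y)$ into such intervals gives $\int_\xi^Yq\mu\dd s\le2(U+2)$.
Integrating over $s$ and comparing with \eqref{eq:area}, we find
\[
 \pi(m+\nu)\ge(E-4)U-8,\qquad\text{where}\quad
 U=\frac1\psi\log\frac{\psi Y+\pi\xi/2}{(\psi+\pi/2)\xi}\ge\frac1\psi\log\frac{E}{\rme\pi\xi}.
\]
Because $\nu\le E/\psi+E$, it follows that
\[
 \frac{\pi\psi m}E\ge\log\frac E\xi-\log(\rme\pi)-\pi-\frac{\pi^2}2-\frac{4\log E+4\pi}E\ge\log\frac E\xi-11 .\qedhere
\]
\end{proof}

\subsection{Quadrature rules for the Fourier integral}
Fix $\sigma>0$ and $0<\psi\le\pi/2$.
Let $N_*(\eps)$ be the least $N$ for which there are real numbers $x_k$ and $c_k$ such that
\[
 \Bigl\|\rme^A-\sum_{k=1}^Nc_k(x_k^2I+A^2)^{-1}\Bigr\|_2\le\eps
\]
for all square matrices $A$ with $\calW(A)\subset-\sigma+S_\psi$.
This covers the trapezoidal rule for \eqref{eq:int} with any real change of variables and any real window.
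The size of the weights is not restricted.

\begin{theorem}\label{thm:opt}
For fixed $\sigma>0$ and $0<\psi\le\pi/2$, as $\eps\to0$,
\[
 N_*(\eps)=\frac{E\log E}{2\pi\psi}+\calO(E).
\]
Formula \eqref{eq:Q} attains this asymptotic count.
\end{theorem}
\begin{proof}
For the upper bound, use Lemma~\ref{lem:nr} with $\sigma/2$ in place of $\sigma$ and with $L=E+2\log E$.
By \eqref{eq:err}, the error is $\calO(\eps\log E/E)$, which is less than $\eps$ for large $E$.
The number of abscissas is at most $E\log E/(2\pi\psi)+\calO(E)$.

For the lower bound, take an admissible rule and put $R(z)=\sum_kc_k/(x_k^2+z^2)$ and $f=\rme^z-R$.
The case of $1\times1$ matrices gives $|f|\le\eps$ on $-\sigma+S_\psi$.
On the imaginary axis, $R$ is real or infinite, so $|f(\pm\rmi s)|\ge|\sin s|$.
Let $\xi=\max\{1,\sigma\}$. For $s>\xi$, the arcs of $|z|=s$ from $\pm\rmi s$ to $-\sigma+S_\psi$ have length
\[
 s\psi+s\arcsin\frac{\sigma\cos\psi}s\le\psi s+\frac{\pi\xi}2 .
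\]
Lemma~\ref{lem:la} with $m=2N$ completes the proof.
\end{proof}

\subsection{Sums of resolvents with arbitrary shifts}
We now allow any contour, and indeed any approximation of the form
\begin{equation}\label{eq:R}
 R(A)=c_0I+\sum_{j=1}^mc_j(p_jI-A)^{-1},\qquad c_j\in\bbC,\quad p_j\in\bbC\setminus S_\psi,\quad m\ge1 .
\end{equation}
If each term is computed with relative error $\delta$, the error in the sum is bounded by $\delta$ times the amplification factor
\[
 \kappa(R,A):=|c_0|+\sum_{j=1}^m|c_j|\,\|(p_jI-A)^{-1}\|_2 .
\]
Let $m_*(\eps,\kappa)$ be the least $m$ for which some $R$ of the form \eqref{eq:R} satisfies $\|\rme^A-R(A)\|_2\le\eps$ and $\kappa(R,A)\le\kappa$ for all square matrices with $\calW(A)\subset S_\psi$.

\begin{theorem}\label{thm:trade}
Let $0<\psi\le\pi/2$, $E\ge2$ and $\kappa\ge1$.
\begin{enumerate}
\item[(i)] If $R$ has the form \eqref{eq:R}, $|\rme^z-R(z)|\le\eps$ on $S_\psi$, and $\kappa(R,0)\le\kappa$, then
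\[
 m\ge\frac E{\pi\psi}\Bigl(\log\frac{E}{\log(4\kappa mE/\psi)}-11\Bigr).
\]
\item[(ii)] If $(8E/\psi)^3\le\kappa\le1/\eps$, then
\[
 m_*(\eps,\kappa)=\frac E{\pi\psi}\Bigl(\log\frac{E}{\log\kappa}+\calO(1)\Bigr),
\]
with an absolute implied constant. A shifted version of \eqref{eq:Q} attains this estimate.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show (i). Put $\xi=\log(4\kappa mE/\psi)>1$ and $Y=E/(\rme\psi)$.
We may assume $E>\rme^{11}$, so that $Y\ge1$.
A closed interval of length $1$ cannot be covered by $m$ open intervals of length $1/m$.
Thus some $\xi_1\in[\xi-1,\xi]$ has distance at least $1/(2m)$ from every $\Re p_j$.
For $\Re z=\xi_1$ and $|z|\le Y$, we have $|p_j|/|p_j-z|\le1+2mY$, and hence
\[
 |R(z)|\le\kappa(1+2mY)\le4\kappa mY-1=\rme^{\xi-1}-1\le|\rme^z|-1 .
\]
So $|\rme^z-R(z)|\ge1$ at these points.
For $\xi<s<Y$, the arcs of $|z|=s$ from the line $\Re z=\xi_1$ to $S_\psi$ have length $s\psi+s\arcsin(\xi_1/s)\le\psi s+\pi\xi/2$.
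Lemma~\ref{lem:la} gives (i).

Next, we show (ii). Put $P=E/\psi>1$ and $\tau=\log\kappa$, so that $6<\tau\le E$.
The lower bound is immediate if $m\ge E^2/\psi$.
Otherwise $4\kappa mP\le2\pi\kappa P^3\le\kappa^2$, and it follows from (i).

For the upper bound, take $\sigma=\tau/6>1$ and $L=E+\tau$ in Lemma~\ref{lem:nr}, and put
\[
 R(A)=\rme^{2\sigma}Q(A-2\sigma I).
\]
Its poles are $2\sigma\pm\rmi x_k$.
Both $\arsinh(X/\sigma)$ and $\log(1+X)$ are at most $\log(27P)\le3.3P$.
Theorem~\ref{thm:new} and the inequality $64P^2\le\kappa^{2/3}$ give
\[
 \|\rme^A-R(A)\|_2\le52P^2\kappa^{1/3}\rme^{-L}\le\eps,\qquad
 \kappa(R,A)\le\pi P(5+3.3P)\kappa^{1/3}\le\kappa .
\]
The number of resolvents is
\[
 2N\le\frac{E+\tau+4}{\pi\psi}\log\frac{97E}\tau+\frac{14E}\psi .
\]
Since $(\tau+4)\log(E/\tau)\le2\tau\log(E/\tau)\le E$, this has the required form.
\end{proof}

Two consequences are worth noting for fixed $\psi$ and $E\to\infty$.
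If the amplification factor grows at most polynomially in $E$, then (i) forces $m\ge(1-o(1))E\log E/(\pi\psi)$.
In this regime, no contour improves on the leading term attained by the vertical line.
If instead $m=\calO(E)$, then (i) forces $\kappa\ge\eps^{-c}$ for some $c>0$.
Thus every family \eqref{eq:R} that converges geometrically on the whole sector has an exponentially growing amplification factor.
These statements concern sums with simple poles, and they do not cover methods that apply a resolvent repeatedly.

\section{Conclusion}\label{sec:con}
We extended the truncation analysis of \cite{TSKZ} to the total error and found the exact convergence rate of the DE formula with the transformation \eqref{eq:om}.
We then gave a formula with an explicit error bound and proved that it is asymptotically optimal for matrices with numerical range in a sector.

The comparison of the two formulas is asymptotic.
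At double precision, the terms of order $E$ in \eqref{eq:N} are not negligible, and the factor five should not be expected.
It remains to determine the best coefficient of $E$ in Theorem~\ref{thm:opt} and to compare the formulas experimentally.

\appendix
\section{The change of variables in the complex plane}
Here we treat $\alpha\ge0$ in \eqref{eq:om} as a free parameter and write $t=a+\rmi b$.
Fix $T\ge1$. Let $\calD$ be the region \eqref{eq:D}, and let $\calC$ be its upper boundary from $-T+\rmi\pi/2$ to infinity.
Thus $\calC$ consists of a horizontal segment, a vertical segment at $a=5/4$, and a curve.

\begin{lemma}\label{lem:app}
For all sufficiently small $\alpha\ge0$, the following hold with positive constants independent of $\alpha$.
\begin{enumerate}
\item[(i)] $\phi$ is holomorphic near $\calD$, and $|\phi|\ge c$ and $|\phi'/\phi|\le C/(1+|t|)$ on $\calD$.
\item[(ii)] $|\phi(t)-t|\le\frac12\rme^{5/4-a}$ for $t\in\calD$ with $a\ge5/4$.
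\item[(iii)] $\inf_{t\in\calC}\,(2b-|\Im\phi(t)|)\ge\pi/2-o(1)$ as $\alpha\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the inequalities $\rme^{5/4}<7/2$, $\rme^{29/16}>6$ and $\tan(7/8)<2\pi/5$.

First let $t\in\calD$ with $y:=a-5/4\ge0$.
Then $\rme^a\cos b\ge-\frac12\rme^{5/4}>-7/4$ and $\Re(1-\rme^{-t})>0$.
Hence $\Re w\ge2y+29/16$ and $|\rme^w-1|\ge5\rme^{2y}$.
Also $|t|\le y+5/2\le\frac52\rme^y$.
Since $\phi-t=t/(\rme^w-1)$, this proves (ii), and it gives $|\phi|\ge3|t|/5$.
Because $|w'|\le C\rme^y$, the derivative
\[
 \phi'=1+\frac1{\rme^w-1}-\frac{tw'\rme^w}{(\rme^w-1)^2}
\]
is bounded. Thus (i) holds on this part of $\calD$.

On the remaining rectangle, take $\alpha=0$ first.
For $0<|b|\le\pi/2$, we have $0<|\Im w|\le\pi+7/8<2\pi$. On the real axis, $w$ has only a simple zero at $0$.
Hence the entire function $1/\phi=(1-\rme^{-w})/t$ has no zeros on the rectangle.
By compactness, it is bounded away from zero there for all small $\alpha$. This completes (i).

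On the curved part of $\calC$, (ii) gives $2b-|\Im\phi|\ge b-|\phi-t|\ge\pi/2$.
The two segments are compact, so it suffices to prove the same inequality on them for $\alpha=0$.

On the horizontal segment, $b=\pi/2$ and $\rme^{-w}=-p\,\rme^{-\rmi\theta}$, where $p>0$ and $\theta=\rme^a/4\in(0,7/8)$. Thus
\[
 \Im\phi=\frac{b(1+p\cos\theta)+ap\sin\theta}{1+2p\cos\theta+p^2}.
\]
For $0\le a\le5/4$, we have $a\tan\theta\le\frac54\tan\frac78<b$.
For $a<0$, we have $|a|\tan\theta\le|a|\rme^a/2<b$.
So the numerator is at most $b(1+2p\cos\theta)$ in modulus, and $|\Im\phi|\le b=\pi/2$, as required.

On the vertical segment, $b=\pi/2+\eta$ with $0\le\eta\le1/2$.
Here $\rme^w=-p\,\rme^{\rmi\theta}$ with $p>0$ and $0<\theta=2\eta+\frac14\rme^{5/4}\cos\eta\le2\eta+7/8<\pi$.
Therefore
\[
 \Im(\phi-t)=|\phi-t|\,\sin\bigl(\arg(1+p\,\rme^{\rmi\theta})-\arg t\bigr).
\]
We have $0\le\arg(1+p\,\rme^{\rmi\theta})\le\theta$ and $7/8<\arctan(2\pi/5)\le\arg t<\pi/2$.
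The argument of the sine thus lies in $(-\pi/2,2\eta]$.
By (ii), $\Im(\phi-t)\le\eta$ and $\Im\phi>0$.
Hence $2b-|\Im\phi|=b-\Im(\phi-t)\ge\pi/2$, and (iii) is proved.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DN} E.~Denich and P.~Novati. Some notes on the trapezoidal rule for Fourier type integrals. \emph{Appl. Numer. Math.}, 198, 2024.
\bibitem{DP} N.~Deniskin and F.~Poloni. Error analysis of Abate--Whitt methods for inverse Laplace transforms and a new algorithm for queuing theory applications. arXiv:2510.14799, 2025.
\bibitem{GR} A.~A. Gonchar and E.~A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. \emph{Math. USSR-Sb.}, 62:305--348, 1989.
\bibitem{Ha} W.~K. Hayman. \emph{Multivalent Functions}. Cambridge University Press, 2nd edition, 1994.
\bibitem{HO} M.~Hochbruck and A.~Ostermann. Exponential integrators. \emph{Acta Numer.}, 19:209--286, 2010.
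\bibitem{JE} P.~R. Johnston and D.~Elliott. A sinh transformation for evaluating nearly singular boundary element integrals. \emph{Int. J. Numer. Methods Eng.}, 62:564--578, 2005.
\bibitem{LP} M.~L\'opez-Fern\'andez and C.~Palencia. On the numerical inversion of the Laplace transform of certain holomorphic mappings. \emph{Appl. Numer. Math.}, 51:289--303, 2004.
\bibitem{LPS} M.~L\'opez-Fern\'andez, C.~Palencia, and A.~Sch\"adle. A spectral order method for inverting sectorial Laplace transforms. \emph{SIAM J. Numer. Anal.}, 44:1332--1350, 2006.
\bibitem{McL} P.~McLean. Single exponential approximation of Fourier transforms. arXiv:math/0512347, 2005.
\bibitem{Oo} T.~Ooura. A continuous Euler transformation and its application to the Fourier transform of a slowly decaying function. \emph{J. Comput. Appl. Math.}, 130:259--270, 2001.
\bibitem{OM} T.~Ooura and M.~Mori. A robust double exponential formula for Fourier-type integrals. \emph{J. Comput. Appl. Math.}, 112:229--241, 1999.
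\bibitem{ST} M.~Suzuki and K.~Tanaka. Computation of the exponential function of matrices by a formula without oscillatory integrals on infinite intervals. arXiv:2411.19086, 2024.
\bibitem{Ta} K.~Tanaka. Error control of a numerical formula for the Fourier transform by Ooura's continuous Euler transform and fractional FFT. \emph{J. Comput. Appl. Math.}, 266:73--86, 2014.
\bibitem{TSKZ} F.~Tatsuoka, T.~Sogabe, T.~Kemmochi, and S.-L. Zhang. Computing the matrix exponential with the double exponential formula. arXiv:2306.14197, 2023.
\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56:385--458, 2014.
\bibitem{WT} J.~A.~C. Weideman and L.~N. Trefethen. Parabolic and hyperbolic contours for computing the Bromwich integral. \emph{Math. Comp.}, 76:1341--1356, 2007.
\bibitem{XZ} F.~Xue and T.~Zhang. Pole rigidity in root-optimal rational approximation of the exponential on infinite sectors. arXiv:2611.19119, 2026.
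\end{thebibliography}

\end{document}
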